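# A three-stage PSNR law for the two-step inertial–viscosity algorithm in $\ell_1$ motion deblurring of random images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of the self-adaptive two-step inertial–viscosity algorithm of Suantai et al. depends on the iteration number $r$ and a small regularization parameter $\tau$ in $\ell_1$ motion deblurring. We treat periodic images with nonconstant i.i.d. pixels in $[0,1]$ and noise-free uniform blur, in the limit of large images. The initial image is constant, the contraction is a multiple of the identity, and the viscosity weights have order $1/r$. If pixels are black with positive probability, the root mean square error has exact order
$$\min\{r^{-1/4},\ \tau^{-3}r^{-4}\}+\tau .$$
Thus the PSNR gains 5 dB per decade of iterations, then 80 dB per decade, and levels off after order $\tau^{-1}$ iterations. Without viscosity, and with step sizes bounded by a constant less than one, this number falls to order $\tau^{-4/5}(\log(1/\tau))^{2/5}$. With viscosity and pixels bounded away from zero, it rises to order $\tau^{-4}$.

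*Keywords:* Inclusion problem; Tseng's method; Viscosity approximation; Image recovery; Motion blur

## 1. Introduction

Let $X$ be a monotone Lipschitz mapping and $Y$ a maximal monotone mapping on a real Hilbert space $\mathbb H$. A standard instance of the inclusion $0\in(X+Y)t$ is the image recovery problem
$$\min_t\ \tfrac12\|\mathcal At-b\|^2+\tau\|t\|_1, \tag{1.1}$$
where $\mathcal A$ is a blur, $Xt=\mathcal A^*(\mathcal At-b)$ and $Y=\partial(\tau\|\cdot\|_1)$.

Tseng [2] solved such inclusions by a forward–backward–forward iteration. Gibali and Thong [3] added a viscosity term and an adaptive step size. Recently, Suantai, Chuasuk, Cholamjiak, Tan and Peeyada [1] added two inertial terms and a nonmonotone step size of Liu–Yang type [4], and proved strong convergence. Their method is Algorithm 1 below.

They tested it on (1.1) with two X-ray images, motion blur at $45^\circ$, $\tau=10^{-6}$ and 500 iterations. Their Table 2 contains a pattern that they do not discuss. The three competing methods use step sizes $0.2$, $0.4$ and $0.6$, and their peak signal-to-noise ratios (PSNR) are nearly affine in the logarithm of the step size. The slopes are 4.5 and 5.0 dB per decade for one image, and 4.0 and 4.2 for the other. This suggests a question:

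*What law does the PSNR follow, when does so small an $\ell_1$ term begin to matter, and what does the viscosity term do after that?*

For $\tau=0$ and given step sizes, the iteration is a spectral filter, and the slope 5 follows from the classical theory of such filters [5]. Constraints are known to reduce ringing [6], and nearly black objects are known to favour nonlinear recovery [7].

For $\tau>0$, iterative thresholding converges [8]. Bredies and Lorenz [9] and Liang, Fadili and Peyré [10] proved linear rates under injectivity or nondegeneracy conditions, with constants that depend on the instance. Error estimates for exact $\ell_1$ and elastic-net minimizers under source conditions appear in [11,12]. Recent rates for Tseng-type and anchored methods [13,14] are worst-case upper bounds over classes of operators. We know of no two-sided estimate of the error per pixel that is uniform in $r$ and $\tau$ and survives the limit of large images.

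We prove such estimates for a random image model (Assumptions 3.1 and 3.2). The main result, Theorem 3.9, is the three-stage law in the abstract. It needs no sparsity, since any positive density of black pixels suffices. Theorems 3.10 and 3.11 show that the middle stage requires both the viscosity term and the dark pixels. The inertial terms have no effect in this limit.

The proof borrows four ideas: the scaling argument of Imry and Ma [15], the stationary queue of Loynes [16], De Giorgi iteration of local energy inequalities with absorption (see [17] for such energy methods), and the random minimal scale of stochastic homogenization [18].

Section 2 collects the tools. Section 3 states the algorithm and proves the theorems. Section 4 gives the consequences for image recovery.

## 2. Preliminaries

Fix a blur length $\ell\ge2$. For a bounded sequence $u$ on $\mathbb Z$, put $u_\pm=\max\{\pm u,0\}$ and
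$$\mathcal Au(i)=\frac1\ell\sum_{k=0}^{\ell-1}u(i+k),\qquad H=\mathcal A^*\mathcal A,$$
$$\nabla u(i)=u(i+\ell)-u(i)=\ell\big(\mathcal Au(i+1)-\mathcal Au(i)\big).$$

Let $t^\dagger(i)$, $i\in\mathbb Z$, be i.i.d. in $[0,1]$ with positive variance, and let $\zeta=t^\dagger-\mathbb Et^\dagger(0)$. Positive constants $c,C$ may change from line to line. They depend on $\ell$, the pixel law and the fixed parameters of Section 3, but not on $r$ or $\tau$. The symbol $\asymp$ denotes two-sided bounds with such constants.

A *field* is a random sequence $u(i)=U(t^\dagger(\cdot+i))$ with $U$ measurable. Write $\|u\|_{L^q}=(\mathbb E|u(0)|^q)^{1/q}$. On the Hilbert space of square-integrable fields, $H$ is self-adjoint, $0\le H\le I$ and $H1=1$. Its symbol is
$$h(\varphi)=\frac{\sin^2(\ell\varphi/2)}{\ell^2\sin^2(\varphi/2)}.$$
Let $\nu$ be the law of $h(\varphi)$ for $\varphi$ uniform on $[-\pi,\pi]$. For bounded Borel $g$, the field $g(H)\zeta$ is orthogonal to the constants, and
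$$\|g(H)\zeta\|_{L^2}^2=\|\zeta\|_{L^2}^2\int g^2\,d\nu. \tag{2.1}$$
The function $\sqrt h$ is Lipschitz, maps onto $[0,1]$, and has finitely many zeros, all of first order. Hence, for $0\le\lambda\le\lambda'\le1$,
$$\nu([0,\lambda])\le C\sqrt\lambda,\qquad \nu([\lambda,\lambda'])\ge c(\sqrt{\lambda'}-\sqrt\lambda). \tag{2.2}$$

**Definition 2.1.** For $R\ge1$, let $\omega_R(i)=Z_R^{-1}e^{-|i|/R}$, where $Z_R\asymp R$ makes the sum equal to one. Put
$$[u]_R=\sum_i\omega_R(i)u(i),\qquad D_R(u)^2=[(\mathcal Au)^2]_R+R^{-2}[u^2]_R .$$

**Lemma 2.2.** *Let $u$ be bounded, $R\ge2$ and $0<\theta\le1$. Then:*

1. *$[(Hu)^2]_R$ and $[(\mathcal Au)^2]_R$ are at most $(1+C/R)[u^2]_R$. Also $[(\nabla u)^2]_R\le C[(\mathcal Au)^2]_R$ and $|[u]_R|\le CD_R(u)$.*
2. $[uHu]_R\ge\frac12D_R(u)^2-CR^{-2}[u^2]_R$.
3. $[u^2]_{R/2}\le C\theta^2R^2[(\mathcal Au)^2]_R+C\theta^{-1}[|u|]_R^2$.

*Proof.* For $|k|\le\ell$ we have $|\omega_R(i+k)-\omega_R(i)|\le C\omega_R(i)/R$. Together with Jensen's inequality, this gives (1), since in particular $|[\mathcal Au]_R-[u]_R|\le C[|u|]_R/R$.

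It also gives $|\mathcal A(\omega_Ru)-\omega_R\mathcal Au|\le CR^{-1}\omega_R\mathcal A|u|$. Since $[uHu]_R=\sum\mathcal A(\omega_Ru)\,\mathcal Au$, Young's inequality gives (2).

For (3), divide each residue class modulo $\ell$ into blocks $I$ of $m=\lceil\theta R\rceil$ consecutive members. The discrete Poincaré inequality gives
$$\sum_Iu^2\le(m-1)^2\sum_I(\nabla u)^2+\frac1m\Big(\sum_I|u|\Big)^2 .$$
On $I$, the weight $e^{-|i|/R}$ is within a factor $e^\ell$ of its maximum $w_I\le1$. Multiply by $w_I^2$ and sum over the blocks:
$$\sum_ie^{-2|i|/R}u(i)^2\le C\theta^2R^3[(\nabla u)^2]_R+\frac{C}{\theta R}\big(R[|u|]_R\big)^2.$$
Divide by $Z_{R/2}$ and use (1). □

**Lemma 2.3.** *Let $\xi$ be a mean-zero field such that $|\xi|\le1$ and $\xi(i)$ depends only on $t^\dagger(i)$. For every $\mu>0$ there is a field $\psi\ge0$ with $\|\psi\|_{L^q}\le C_q/\mu$ for all $q\geq 1$ such that, almost surely,*
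$$[\xi u_\pm]_R\le\mu[u_\pm]_R+C[\psi^2]_R^{1/2}D_R(u)$$
*for all bounded $u$ and all $R\ge2$.*

*Proof.* Following [16], put $\psi(i)=\sup_{m\ge0}\sum_{j=0}^{m-1}(\xi(i-j\ell)-\mu)$. Hoeffding's lemma gives $\mathbb Ee^{2\mu(\xi(0)-\mu)}\le1$. The maximal inequality for nonnegative supermartingales then gives $\mathbb P(\psi(0)>x)\le e^{-2\mu x}$, which proves the moment bound.

By definition, $\xi(i)\le\mu+\psi(i)-\psi(i-\ell)$. Summation by parts yields
$$[\xi u_\pm]_R\le\mu[u_\pm]_R-\sum\psi\,\nabla(\omega_Ru_\pm).$$
Finally, $|\nabla(\omega_Ru_\pm)|\le C\omega_R(|\nabla u|+|u|/R)$. Apply the Cauchy–Schwarz inequality and Lemma 2.2(1). □

**Lemma 2.4.** *Let $S=\sum_j\phi_j\zeta(j)$ be a finite sum with $V=\sum_j\phi_j^2>0$. Then $\mathbb Ee^{cS^2/V}\le2$, and*
$$\mathbb P(S\ge x)\ge ce^{-Cx^2/V}\qquad\text{whenever }\ \sqrt V\le x\le cV/\max_j|\phi_j| .$$

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{uS}\le e^{u^2V/2}$, which implies the first claim.

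There is $c_0\in(0,\frac12]$ with $\mathbb Ee^{u\zeta(0)}\ge e^{c_0u^2}$ for $|u|\le1$. Take $u=2x/(c_0V)$. In the stated range, $u\max_j|\phi_j|\le1$, so $\mathbb Ee^{uS}\ge e^{c_0u^2V}\ge2e^{ux}$. The Paley–Zygmund inequality for $e^{uS}$ gives $\mathbb P(S\ge x)\ge\frac14e^{-2u^2V}$. □

## 3. Main results

Let $\mathbb H$ be the space of $n\times n$ periodic images with the Euclidean norm, and let $X,Y$ be as in (1.1).

**Algorithm 1** ([1]). Given $t_{-1},t_0,t_1$ and $\vartheta_1>0$, compute
$$\begin{aligned}
w_r&=t_r+\alpha_r(t_r-t_{r-1})+\beta_r(t_{r-1}-t_{r-2}),\\
z_r&=(I+\vartheta_rY)^{-1}(w_r-\vartheta_rXw_r),\\
y_r&=z_r-\vartheta_r(Xz_r-Xw_r),\\
t_{r+1}&=\delta_rf(y_r)+(1-\delta_r)y_r,
\end{aligned}$$
where
$$\alpha_r=\min\Big\{\alpha,\frac{\varepsilon_r}{\|t_r-t_{r-1}\|}\Big\},\qquad \beta_r=\min\Big\{\beta,\frac{\varpi_r}{\|t_{r-1}-t_{r-2}\|}\Big\},$$
$$\vartheta_{r+1}=\min\Big\{\frac{\epsilon\rho_r\|w_r-z_r\|}{\|Xw_r-Xz_r\|},\ \vartheta_r+\sigma_r\Big\}.$$
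A quotient with zero denominator is read as $+\infty$.

**Assumption 3.1.**

1. The true image $t^\dagger$ has i.i.d. pixels with the law fixed in Section 2. We write $p=\mathbb P(t^\dagger(0)=0)$.
2. The blur is $\mathcal At(i,j)=\ell^{-1}\sum_{k=0}^{\ell-1}t(i+k,j+k)$, and $b=\mathcal At^\dagger$.
3. All pixels of $t_1$ equal a fixed number $t_*$. The images $t_0,t_{-1}$ are arbitrary.

**Assumption 3.2.** The parameters do not depend on $n$ or $\tau$. They satisfy $\alpha,\beta\ge0$, $\varepsilon_r,\varpi_r>0$, $\epsilon\in(0,1)$, $1\le\rho_r\to1$, $\sigma_r\ge0$ and $\sigma=\sum\sigma_r<\infty$. The contraction is $f(t)=\eta t$ with $0\le\eta<1$. One of the following holds:

- **(V)** $\delta_r\in(0,1)$ and $\delta_r\asymp1/r$;
- **(N)** $\delta_r=0$ for all $r$, and $\vartheta_1+\sigma<1$.

The parameters of the image experiment in [1] satisfy (V), reading their $f=\frac12$ as $f(t)=t/2$, as in their Example 4.1. Define the root mean square errors
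$$E_r^{(n)}=\frac1n\|t_r-t^\dagger\|,\qquad \underline E_r=\liminf_{n\to\infty}E_r^{(n)},\qquad \overline E_r=\limsup_{n\to\infty}E_r^{(n)},$$
and put
$$a_r=(1-\eta)\delta_r,\qquad \Lambda_r=\tau^2r^{5/2},\qquad \underline\vartheta=\min\{\vartheta_1,\epsilon\}.$$

For deterministic steps $(\vartheta_r)$, define fields on $\mathbb Z$ by $e_1=t_*-t^\dagger$ and
$$\begin{gathered}
d_r=\vartheta_r(He_r+\tau s_r),\qquad v_r=e_r-d_r,\qquad s_r(i)\in\partial|\cdot|\big(t^\dagger(i)+v_r(i)\big),\\
e_{r+1}=(1-a_r)(v_r+\vartheta_rHd_r)-a_rt^\dagger .
\end{gathered} \tag{3.1}$$
This is Algorithm 1 without inertia, written for the errors. The field $t^\dagger+v_r$ is the soft thresholding of $t^\dagger+e_r-\vartheta_rHe_r$ at level $\tau\vartheta_r$.

Call the steps *compatible* if they start at the prescribed $\vartheta_1$ and
$$\underline\vartheta\le\vartheta_{r+1}\le\vartheta_r+\sigma_r,\qquad \vartheta_{r+1}\|Hd_r\|_{L^2}\le\epsilon\rho_r\|d_r\|_{L^2}. \tag{3.2}$$

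**Lemma 3.3.** *Fix $\tau$. Almost surely, for every $r$, the sequence $(E_r^{(n)})_n$ is bounded, and each of its limit points equals $\|e_r\|_{L^2}$ for some compatible steps.*

*Proof.* Run (3.1) on the periodic image with steps in the compact set $Q=[\underline\vartheta,\vartheta_1+\sigma]^{\mathbb N}$. For fixed $r$, each entry of $e_r$, $d_r$ and $Hd_r$ is a bounded function of at most $Cr$ pixels on its diagonal. It is Lipschitz in $(\vartheta_1,\dots,\vartheta_r)$, uniformly in $n$ and the image.

For large $n$, the mean square of each of these arrays has expectation equal to the corresponding squared $L^2$ norm on $\mathbb Z$, and variance $O(n^{-2})$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence on a countable dense subset of $Q$. Equicontinuity makes the convergence uniform on $Q$.

Since $\|H\|\le1$, the steps of Algorithm 1 lie in $Q$. They satisfy (3.2) in the Euclidean norm, with $w_r-z_r$ in place of $d_r$. Regard these steps as given. Each iteration is then a Lipschitz function of $w_r$, uniformly in $n$, and $\|w_r-t_r\|\le\varepsilon_r+\varpi_r$.

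By induction, $t_r-t^\dagger$ and $w_r-z_r$ differ from $e_r$ and $d_r$ by vectors whose norms are bounded in $n$. These differences vanish on division by $n$. It remains to pass to a subsequence along which the steps converge in $Q$. □

It therefore suffices to estimate $\|e_r\|_{L^2}$ uniformly over compatible steps. Put
$$M_r(\lambda)=1-\vartheta_r\lambda+\vartheta_r^2\lambda^2\ge\tfrac34,\qquad \Pi_{k,r}=\prod_{j=k}^{r-1}(1-a_j)M_j .$$
For $k\le r$, (3.1) gives
$$e_r=\Pi_{k,r}(H)e_k-\sum_{j=k}^{r-1}\Pi_{j+1,r}(H)\Big(a_jt^\dagger+\tau(1-a_j)\vartheta_j(I-\vartheta_jH)s_j\Big). \tag{3.3}$$
Taking $k=1$, we obtain
$$e_r=-g_r(H)\zeta+m_r+N_r. \tag{3.4}$$
Here $N_r$ collects the terms containing $\tau s_j$, and
$$g_r=\Pi_{1,r}+\sum_{j<r}a_j\Pi_{j+1,r},\qquad m_r=t_*\Pi_{1,r}(1)-g_r(1)\mathbb Et^\dagger(0).$$

If $M_r(\lambda)\le1-c\lambda$ for all $r\ge r_0$ and all $\lambda$ in an interval $[0,\lambda_0]\subset[0,1]$, then on that interval
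$$\Pi_{k,r}(\lambda)\le Ce^{-c(r-k)\lambda},\qquad g_r(\lambda)\le\frac C{1+r\lambda}. \tag{3.5}$$
The first bound is immediate. The recursion $g_{r+1}=(1-a_r)M_rg_r+a_r$ shows that $g_r\le C$. Unrolling it back to time $\lceil r/2\rceil$ gives $g_r(\lambda)\le C/(r\lambda)$.

The next lemma shows that the adaptive rule brings the steps below $1=1/\|H\|$.

**Lemma 3.4.** *There are $\tau_0>0$, $r_0$ and $\bar\vartheta<1$ such that, for $\tau\le\tau_0$, compatible steps satisfy $\vartheta_r\le\bar\vartheta$ for all $r\ge r_0$.*

*Proof.* Under (N) this is immediate. Assume (V) and suppose the claim fails. For each $m$ there are then $\tau\le1/m$ and compatible steps that exceed $1-1/m$ at some index at least $m$. These steps satisfy $\vartheta_r\ge1-1/m-\sum_{k\ge r}\sigma_k$ for $r\le m$. A pointwise limit of a subsequence is compatible for $\tau=0$, and by (3.2) it converges to some $\vartheta\ge1$.

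For this limit sequence, $d_r=\vartheta_r(m_r-Hg_r(H)\zeta)$. Fix $\lambda_0\in(\epsilon/\vartheta,1/\vartheta)$. By (3.5), the component of $d_r$ with spectrum in $[0,\lambda_0]$ has norm $O(1/r)$.

On the other hand, for $0<\lambda<1/\vartheta$, the last terms of the sum defining $g_r$ give
$$\liminf_{r\to\infty}rg_r(\lambda)\ge c\sum_{i\ge0}(1-\vartheta\lambda+\vartheta^2\lambda^2)^i=\frac c{\vartheta\lambda(1-\vartheta\lambda)} .$$
By (2.2), $\nu$ dominates a multiple of Lebesgue measure on $[0,1]$. Fatou's lemma and (2.1) therefore give $r\|d_r\|_{L^2}\to\infty$.

Hence $\liminf\|Hd_r\|_{L^2}/\|d_r\|_{L^2}\ge\lambda_0$. Now (3.2) gives $\vartheta\lambda_0\le\epsilon$, a contradiction. □

From now on the steps are compatible and $0<\tau\le\tau_0\le\frac12$, where $\tau_0$ may be decreased finitely many times. Thus (3.5) holds on $[0,1]$ with uniform constants. Let $P_\lambda$ be the spectral projection of $H$ for $[\lambda,1]$.

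**Lemma 3.5.** *We have*
$$\int g_r^2\,d\nu\asymp r^{-1/2},\qquad |m_r|\le\frac Cr,\qquad \sup_i|N_r(i)|\le C\tau r,\qquad \|P_\lambda N_r\|_{L^2}\le\frac{C\tau}\lambda .$$
*Under (V), also $g_r(\lambda)\ge c/(1+r\lambda)$.*

*Proof.* We have $M_j(\lambda)\ge e^{-C\lambda}$ and $1-a_j\ge e^{-C/j}$. Under (N), this gives $g_r\ge e^{-Cr\lambda}$. Under (V), we have $g_1=1$ and, for $r\ge2$,
$$g_r(\lambda)\ge\frac cr\sum_{r/2\le j<r}e^{-C(r-j)\lambda}\ge\frac c{1+r\lambda}.$$
These bounds, (2.2), (3.5) and $|s_j|\le1$ prove everything except the pointwise bound on $N_r$.

For that bound, it suffices to show that the convolution kernels of $\Pi_{k,r}(H)$ are bounded in $\ell^1$. This is a maximum-norm stability estimate of classical type [19]. Let $m=r-k\ge1$, and let $\phi=\Pi_{k,r}\circ h$ have Fourier coefficients $\phi_j$. Since $|h'|\le C\sqrt h$ and $|M_j'|/M_j\le C$,
$$|\phi|\le Ce^{-cmh},\qquad |\phi'|\le Cm\sqrt h\,e^{-cmh}.$$
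Parseval's identity and (2.2) give $\sum_j(1+j^2/m)\phi_j^2\le Cm^{-1/2}$. Since $\sum_j(1+j^2/m)^{-1}\le C\sqrt m$, the Cauchy–Schwarz inequality gives $\sum_j|\phi_j|\le C$. □

In particular, (3.4) and Lemma 2.4 yield
$$\|e_r\|_{L^q}\le C_q(r^{-1/4}+\tau r),\qquad \|e_r\|_{L^2}\ge cr^{-1/4}-C\tau r. \tag{3.6}$$

Beyond $r\approx\tau^{-4/5}$ these bounds lose their force. The next lemma shows that the black pixels then absorb error at every pixel, not only at their own positions.

**Lemma 3.6.** *Let $p>0$. There is $R_1\ge2$ with the following property. For every $\bar a\ge0$ there is a field $\Theta\ge0$ with*
$$\|\Theta\|_{L^q}\le C_q\tau^2(1+\bar a^2/\tau^2)^2\qquad(q\ge1)$$
*such that, whenever $R\ge R_1$, $r\ge r_0$ and $a_r\le\bar a$,*
$$[e_{r+1}^2]_R+c[(\mathcal Ae_r)^2]_R+c\tau[|e_r|]_R\le(1+CR^{-2})[e_r^2]_R+[\Theta]_R. \tag{3.7}$$
*The constants do not depend on $\bar a$.*

*Proof.* Drop the indices $r$ and $R$, and put $D=D_R(v)$ and $\tilde e=v+\vartheta Hd$. Since $e-\tilde e=\vartheta(Hv+\tau s)$, we have pointwise
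$$\tilde e^2=e^2-2\vartheta\,vHv-2\vartheta\tau\,sv+\vartheta^2(Hd)^2-d^2. \tag{3.8}$$
For large $R_1$, Lemmas 2.2 and 3.4 give
$$[\tilde e^2]\le[e^2]-c[d^2]-\underline\vartheta D^2+CR^{-2}[v^2]-2\vartheta\tau[sv]. \tag{3.9}$$

Let $\chi$ be the indicator of $\{t^\dagger=0\}$, and let $z=t^\dagger+v$. Then
$$sv=|z|-st^\dagger\ge|z|-t^\dagger=v+2z_-\ge v+2\chi v_- .$$
Apply Lemma 2.3 to $\xi=p-\chi$ with $\mu=p/2$, and call the resulting field $\psi_0$. Using $2v_-=|v|-v$ and $|[v]|\le CD$, we obtain
$$[sv]\ge\frac p2[|v|]-C[1+\psi_0^2]^{1/2}D. \tag{3.10}$$

For the viscosity step, note that $e_{r+1}^2\le\tilde e^2-2a(1-a)t^\dagger\tilde e+a^2$. Apply Lemma 2.3 to $\mp\zeta$ with
$$\mu=\min\{1,\ \underline\vartheta p\tau/(4\bar a)\},$$
and call the fields $\psi_\pm$. Since $-\zeta v=-\zeta v_++\zeta v_-$,
$$-[t^\dagger\tilde e]\le\mu[|v|]+C[1+\psi_+^2+\psi_-^2]^{1/2}D+C[d^2]^{1/2}. \tag{3.11}$$

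Set $\Theta_0=\tau^2(1+\psi_0^2)+\bar a^2(1+\psi_+^2+\psi_-^2)$. By Lemma 2.3, it satisfies the stated moment bound.

Combine (3.9)–(3.11) with Young's inequality and $2\bar a\mu\le\underline\vartheta p\tau/2$. Use $v^2\le2e^2+2d^2$, and enlarge $R_1$ to absorb $CR^{-2}[d^2]$. This gives
$$[e_{r+1}^2]+c\big([d^2]+[(\mathcal Av)^2]+\tau[|v|]\big)\le(1+CR^{-2})[e^2]+C[\Theta_0].$$
Finally, $[(\mathcal Ae)^2]\le C[(\mathcal Av)^2]+C[d^2]$ and $\tau|e|\le\tau|v|+d^2+\tau^2$. So (3.7) holds with $\Theta=C\Theta_0$. □

Put $L_T=1+(\tau T)^{-2}$ under (V), and $L_T=1$ under (N).

**Lemma 3.7.** *Let $p>0$. There is $\Lambda_*\ge1$ such that, if $\Lambda_T\ge\Lambda_*$, then*
$$\|e_T\|_{L^2}\le C\tau\big(L_T^2+Te^{-c\Lambda_T}\big), \tag{3.12}$$
$$\|e_T\|_{L^q}\le C_q\tau L_T^{1/2}\big(L_T^2+Te^{-c\Lambda_T/q}\big)\qquad(q\ge2). \tag{3.13}$$

*Proof.* We choose small constants $\kappa\le1$ and $\kappa_1\le\frac14$, and then a large $\Lambda_*$, in this order.

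Let $J$ be the largest integer with $4^J\le T/2$. Let $2^{j_0}$ be the least power of two that is at least $\max\{R_1,L_T\}$. We have $L_T\le1+\sqrt T/\Lambda_T$ and $T\ge\Lambda_T^{2/5}$. Hence a large $\Lambda_*$ ensures $j_0\le J$ and $\kappa_1T\ge r_0$.

Apply Lemma 3.6 with $\bar a=\sup_{r\ge\kappa_1T}a_r$, so that $\|\Theta\|_{L^q}\le C_q\tau^2L_T^2$. For $j_0\le j\le J$ and $R=2^j$, define two events:

- $\mathcal B_j$: $[\Theta]_R>\kappa\tau^2R^2$;
- $\mathcal S_j$: $[e_r^2]_R\le\kappa\tau^2R^4$ for some $r\in[T-8R^2,T-R^2]$ with $r\ge\kappa_1T$.

By the Minkowski and Markov inequalities, for every $m\geq 2$,
$$\mathbb P(\mathcal B_j)\le C_m(L_T/2^j)^m. \tag{3.14}$$

*Step 1: passing to the next scale.* Suppose $\mathcal S_j$ occurs and $\mathcal B_j$ does not. Iterating (3.7) over at most $8R^2$ steps gives
$$[e_T^2]_R+\sum_{k=T-R^2}^{T-1}\big([(\mathcal Ae_k)^2]_R+\tau[|e_k|]_R\big)\le C\kappa\tau^2R^4. \tag{3.15}$$
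Hence some $k\in[T-R^2,T-R^2/4]$ satisfies
$$[(\mathcal Ae_k)^2]_R\le C\kappa\tau^2R^2,\qquad [|e_k|]_R\le C\kappa\tau R^2 .$$
Lemma 2.2(3) with $\theta=\kappa^{1/3}$ gives $[e_k^2]_{R/2}\le C\kappa^{5/3}\tau^2R^4$, where $C$ is independent of $\kappa$ and $\kappa_1$. Fix $\kappa$ with $16C\kappa^{2/3}\le1$. Since $k\ge T/2$, the event $\mathcal S_{j-1}$ then occurs whenever $j>j_0$.

*Step 2: the largest scale.* Take $R=2^J$ and $r=\lceil\kappa_1T\rceil$. This $r$ lies in the time interval of $\mathcal S_J$, since $T/8<R^2\le T/2$. For large $\Lambda_*$ we have $\tau T^2\ge\kappa_1^{-2}$, so Lemma 3.5 gives $|m_r|+|N_r|\le C\kappa_1\tau T$.

Fix $\kappa_1$ small in terms of $\kappa$. By (3.4), $\mathcal S_J$ can then fail only if $[(g_r(H)\zeta)^2]_R\ge c\tau^2T^2$. Lemma 2.4 and Jensen's inequality give
$$\mathbb E\exp\big(c\sqrt r\,[(g_r(H)\zeta)^2]_R\big)\le2.$$
Therefore $\mathcal S_J$ fails with probability at most $2e^{-c\Lambda_T}$.

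*Step 3: moments.* Let $U=[e_T^2]_{2^{j_0}}$ and $\mathcal B=\mathcal S_J^c\cup\mathcal B_J$. Outside $\mathcal B$, let $j_*$ be the least $j\ge j_0$ for which none of $\mathcal B_j,\dots,\mathcal B_J$ occurs. By Step 1, (3.15) holds at scale $2^{j_*}$. Since $\omega_R\le C(R'/R)\omega_{R'}$ for $R\le R'$,
$$U\le C\tau^2L_T^4\,32^{\,j_*-j_0}.$$
For $j>j_0$, the event $\{j_*=j\}$ is contained in $\mathcal B_{j-1}$. So (3.14) gives $\|U1_{\mathcal B^c}\|_{L^q}\le C_q\tau^2L_T^4$ for all $q\geq 1$.

On $\mathcal B$ we use (3.6), which gives $\|e_T\|_{L^{4q}}\le C_q\tau T$ because $\Lambda_T\ge1$. By Step 2 and (3.14) with $m=8q$,
$$\|U1_{\mathcal B}\|_{L^q}\le\|e_T\|_{L^{4q}}^2\,\mathbb P(\mathcal B)^{1/(2q)}\le C_q\tau^2\big(T^2e^{-c\Lambda_T/q}+L_T^4\big).$$
Now (3.12) follows from $\mathbb EU=\|e_T\|_{L^2}^2$, and (3.13) follows from $e_T(0)^2\le CL_TU$. □

The last lemma shows that an error of order $\tau$ remains.

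**Lemma 3.8.** *There is $q\ge2$ with the following property. For each $K$ there is $c_K>0$ such that, if $\tau\le c_K$, $T\ge1/c_K$ and $\|e_r\|_{L^q}\le K\tau$ for $T/2\le r\le T$, then $\|e_T\|_{L^2}\ge c_K\tau$.*

*Proof.* Fix $\gamma>0$ with $p_\gamma=\mathbb P(t^\dagger(0)\ge\gamma)>0$. Let $m\ge1$ and $T\ge2\max\{m,r_0\}$. Let $\mathcal G$ be the event that $t^\dagger\ge\gamma$ on $W=\{|i|\le3m\ell\}$, so that $\mathbb P(\mathcal G)\ge p_\gamma^{7m\ell}$.

Apply $H^m$ to (3.3) with $k=T-m$ and $r=T$. Evaluate at $0$ and take the expectation given $\mathcal G$. All kernels involved are supported in $W$. There are three kinds of terms.

*The term containing $e_{T-m}$.* Its symbol is at most $\sup_{0\le\lambda\le1}\lambda^m(1-c\lambda)^m\le e^{-c_1m}$ for some $c_1>0$. Its kernel therefore has $\ell^1$ norm at most $C\sqrt m\,e^{-c_1m}$. Fix $q$ with $p_\gamma^{-7\ell/q}\le e^{c_1/2}$. By Hölder's inequality, this term contributes at most $CK\tau\sqrt m\,e^{-c_1m/2}$.

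*The terms containing $t^\dagger$.* Their contribution is nonpositive. Indeed, $\mathbb E[t^\dagger(i)\mid\mathcal G]$ is a positive constant on $W$, and $\Pi_{j+1,T}(1)>0$.

*The terms containing $s_j$.* If $s_j$ is replaced by $1$, each is negative, and the one with $j=T-1$ is at most $-c_2\tau$ for some $c_2>0$. On $\mathcal G$, if $i\in W$ and $s_j(i)\ne1$, then $|v_j(i)|\ge\gamma$. Since $\|v_j\|_{L^2}\le C(K+1)\tau$, Chebyshev's inequality bounds the cost of this replacement by $C_{m,K}\tau^3$.

Choose $m$ large in terms of $K$, and then $\tau$ small. We get $\mathbb E[H^me_T(0)\mid\mathcal G]\le-c_2\tau/2$. Hence
$$\|e_T\|_{L^2}\ge\|H^me_T\|_{L^2}\ge\tfrac12c_2\,\mathbb P(\mathcal G)^{1/2}\tau.\qquad\square$$

**Theorem 3.9.** *Let Assumptions 3.1 and 3.2 hold with (V), and let $p>0$. There are $c,C,\tau_0>0$ such that, for each $0<\tau\le\tau_0$, almost surely, for all $r\ge1$,*
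$$c\,\Phi_\tau(r)\le\underline E_r\le\overline E_r\le C\,\Phi_\tau(r),\qquad \Phi_\tau(r)=\min\{r^{-1/4},\ \tau^{-3}r^{-4}\}+\tau .$$

*Proof.* By Lemma 3.3, we may estimate $\|e_r\|_{L^2}$. Note that
$$\tau r=r^{-1/4}\Lambda_r^{1/2},\qquad \tau^{-3}r^{-4}=r^{-1/4}\Lambda_r^{-3/2}.$$
For $\Lambda_r<\Lambda_*$, the upper bound follows from (3.6). For $\Lambda_r\ge\Lambda_*$, it follows from (3.12), because $\tau L_r^2\le2(\tau+\tau^{-3}r^{-4})$ and $\Lambda^{1/2}e^{-c\Lambda}\le C\Lambda^{-3/2}$.

For $r=1$, the lower bound follows from $\|e_1\|_{L^2}\ge\|\zeta\|_{L^2}$. For $1/r\le\lambda\le\frac12$, (2.1), (2.2) and Lemma 3.5 give
$$\|e_r\|_{L^2}\ge\|P_\lambda g_r(H)\zeta\|_{L^2}-\|P_\lambda N_r\|_{L^2}\ge\frac{c_3}{r\lambda^{3/4}}-\frac{C_3\tau}\lambda, \tag{3.16}$$
where we kept only the part of $\nu$ on $[\lambda,2\lambda]$. Put $K_0=2C_3/c_3$.

**Case 1:** $2\le r\le1/(2K_0\tau)$. Take $\lambda=\max\{1/r,(K_0\tau r)^4\}$. The last term in (3.16) is then at most half the preceding one. So
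$$\|e_r\|_{L^2}\ge c\min\{r^{-1/4},\tau^{-3}r^{-4}\}.$$
In this range the minimum is at least $c\tau$, so the bound is at least $c\,\Phi_\tau(r)$.

**Case 2:** $r>1/(2K_0\tau)$. Here $\Phi_\tau(r)\le C\tau$. For $r/2\le k\le r$ we have $L_k\le C$ and $\Lambda_k\ge c\sqrt k$. For small $\tau_0$, (3.13) therefore gives $\|e_k\|_{L^q}\le C_q\tau$. Lemma 3.8 yields $\|e_r\|_{L^2}\ge c\tau$. □

**Theorem 3.10.** *Let Assumptions 3.1 and 3.2 hold with (N), and let $p>0$. There are $c,C,\tau_0>0$ such that, for each $0<\tau\le\tau_0$, almost surely, for all $r\ge1$,*
$$c\,r^{-1/4}e^{-C\tau^2r^{5/2}}\le\underline E_r\le\overline E_r\le C\big(r^{-1/4}e^{-c\tau^2r^{5/2}}+\tau\big).$$
*Moreover, $\underline E_r\ge c\tau$ whenever $\tau^2r^{5/2}\ge C\log(1/\tau)$.*

*Proof.* The upper bound follows from (3.6) and (3.12), since $L_r=1$.

Suppose $\Lambda_r\ge C\log(1/\tau)$ with $C$ large, and take $q$ from Lemma 3.8. For $k\ge r/2$, the quantity
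$$ke^{-c\Lambda_k/q}=\tau^{-4/5}\Lambda_k^{2/5}e^{-c\Lambda_k/q}$$
is bounded. Thus (3.13) and Lemma 3.8 give the last assertion.

For the remaining lower bound, apply Lemma 2.4 to $S=(g_r(H)\zeta)(0)$. Here $V\asymp r^{-1/2}$. Since $g_r=\Pi_{1,r}$, we also have $\max_j|\phi_j|\le\int g_r\,d\nu\le Cr^{-1/2}$.

Take $x=K(r^{-1/4}+\tau r)$, with $K$ so large that $x\ge\sqrt V$ and $x\ge r^{-1/4}+|m_r|+\sup_i|N_r(i)|$. The lemma applies for $r_1\le r\le c'/\tau$, with suitable constants $r_1,c'$. It gives
$$\mathbb P\big(|e_r(0)|\ge r^{-1/4}\big)\ge ce^{-C\Lambda_r},$$
which proves the bound in this range.

For $r<r_1$, use (3.6) with $\tau_0$ small. For $r>c'/\tau$ we have $\Lambda_r\ge c\tau^{-1/2}$, so the bound $c\tau$ already proved is stronger. □

**Theorem 3.11.** *Let Assumptions 3.1 and 3.2 hold with (V), and suppose $t^\dagger(0)\ge\gamma>0$ almost surely. There are $c,C,\tau_0>0$ such that, for each $0<\tau\le\tau_0$, almost surely, for all $r\ge1$,*
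$$cr^{-1/4}-C\tau\le\underline E_r\le\overline E_r\le C(r^{-1/4}+\tau).$$

*Proof.* Let $\bar e_r,\bar v_r$ solve (3.1) with the same steps and with $s_r$ replaced by $1$. By (3.3) and (3.5),
$$\bar e_r=-g_r(H)\zeta+m_r+O(\tau),$$
where the last term is a constant field. By Lemma 3.5, it suffices to show that $\Delta_r=e_r-\bar e_r$ satisfies $\|\Delta_r\|_{L^2}\le C\tau$.

Let $z_r=t^\dagger+v_r$ and $\bar z_r=t^\dagger+\bar v_r$. Lemma 3.5 gives $|\Delta_r|+|z_r-\bar z_r|\le C\tau r$ pointwise. Also
$$\bar v_r=-(I-\vartheta_rH)g_r(H)\zeta+O(1/r+\tau),$$
so Lemma 2.4 gives $\mathbb P(\bar z_r(0)\le0)\le Ce^{-c\sqrt r}$ for small $\tau_0$.

Identity (3.8) holds for the differences, with $s-1$ in place of $s$. Taking expectations, we get for $r\ge r_0$
$$\|\Delta_{r+1}\|_{L^2}^2\le\|\Delta_r\|_{L^2}^2+2\vartheta_r\tau\,\mathbb E\big[(1-s_r(0))(z_r(0)-\bar z_r(0))\big].$$
If $s_r(0)\ne1$, then $z_r(0)\le0$. The integrand is therefore nonpositive unless $\bar z_r(0)\le0$. So the last term is at most $C\tau^2re^{-c\sqrt r}$, whose sum over $r$ is at most $C\tau^2$. Since $\|\Delta_{r_0}\|_{L^2}\le C\tau$, the claim follows. □

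## 4. Application to image recovery

For images with peak value 1, the standard PSNR is $-20\log_{10}E_r^{(n)}$. Taking logarithms in Theorem 3.9 gives the following law.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.9, the upper and lower limits of the PSNR as $n\to\infty$ almost surely equal*
$$\begin{cases}
5\log_{10}r, & 1\le r\le\tau^{-4/5},\\
80\log_{10}r-60\log_{10}(1/\tau), & \tau^{-4/5}\le r\le\tau^{-1},\\
20\log_{10}(1/\tau), & r\ge\tau^{-1},
\end{cases}$$
*up to an additive error bounded independently of $r$ and $\tau$.*

Solving the upper and lower bounds of the three theorems for $r$ gives the time needed to reach an error of order $\tau$.

**Corollary 4.2.** *Let Assumptions 3.1 and 3.2 hold, and fix a sufficiently large $K$. As $\tau\to0$, the first $r$ with $\overline E_r\le K\tau$ has the following exact order.*

| Pixel law | Parameters | Number of iterations |
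|---|---|---|
| $p>0$ | (V), with viscosity | $\tau^{-1}$ |
| $p>0$ | (N), without viscosity | $\tau^{-4/5}(\log(1/\tau))^{2/5}$ |
| bounded away from $0$ | (V), with viscosity | $\tau^{-4}$ |

**Remark 4.3.** The slope 80 has a heuristic explanation in the manner of [15]. The blur annihilates $\ell$-periodic patterns of mean zero, and such a pattern confined to $R$ pixels takes about $R^2$ iterations to disperse. The viscosity term feeds these patterns at rate $r^{-1}R^{-1/2}$, while the black pixels absorb them at rate $\tau$. The rates balance at $R=(\tau r)^{-2}$, where the error is $\tau R^2=\tau^{-3}r^{-4}$.

**Remark 4.4.** In the experiment of [1], $\tau r^{5/4}\approx2.4\times10^{-3}$. This corresponds to the first stage and is consistent with the slopes noted in Section 1. The theorems do not cover those particular images, which have correlated pixels and an interpolated blur kernel. Our constants also depend on the coefficient in $\delta_r\asymp1/r$, so the middle stage need not be visible for given numerical values of that coefficient and $\tau$.

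## 5. Conclusions

For large periodic i.i.d. images with black pixels and noise-free motion blur, we have determined the error of Algorithm 1 up to constants, uniformly in the iteration number and in small $\tau$. The $\ell_1$ term takes effect after order $\tau^{-4/5}$ iterations. From then until order $\tau^{-1}$, the viscosity term determines the error. Removing it, with steps bounded by a constant less than one, saves a factor of $\tau^{-1/5}$ in iterations, up to a logarithm. Correlated images and noisy data remain to be treated.
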